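# A sharp threshold for solving games on random multi-agent influence diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Antos and Pfeffer simplify a multi-agent influence diagram (MAID) by eliminating the decisions that take part in no reasoning pattern. They leave open how much this achieves in a typical case. We answer the question for the Erdős–Rényi MAID, which has $n$ binary variables, each a decision with probability $\theta$, one agent and one utility node per decision, and edge probability $c\ln n/n$. The answer is governed by $a=(1-\theta)c$. If $a<1/2$, then with high probability simplification yields an exact Nash equilibrium in polynomial time, whatever the probability and utility tables. If $a>1/2$, finding even a $1/36$-equilibrium for worst-case tables on the random graph is PPAD-hard under randomized reductions. Above the threshold, simplification can also do harm. When $1/2<a<1$, $c$ is large enough, the utilities are random signs and the probability tables are worst-case, the original game can with high probability be solved exactly in polynomial time, while the simplified game is PPAD-hard.

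## 1 INTRODUCTION

Computing a Nash equilibrium is PPAD-complete [Daskalakis et al. 2006]. Graphical representations such as MAIDs [Koller and Milch 2003] were introduced in the hope that the structure of a game would let an algorithm avoid this difficulty. Milch and Koller [2008] used the graph to delete observations, and Pfeffer and Gal [2007] described four reasoning patterns that can give an agent a stake in her decision. Antos and Pfeffer [2008] combined the two ideas in a polynomial-time simplification algorithm. They gave an example with exponential savings, and left the typical case open. They also suggested that the algorithm is worth running even when it saves little, because it is cheap.

This paper determines what the algorithm achieves on the simplest random diagram, in which every possible edge is present independently with probability $c\ln n/n$. Variables are binary, a fraction $\theta$ of them are decisions, and each agent has one decision and one utility node. We put $a=(1-\theta)c$ and prove three things, each with high probability.

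First, the algorithm is very effective when $a<1/2$. Of the roughly $\theta n$ decisions only $n^{a+o(1)}$ survive, all their observations are pruned, and they can be solved one at a time. This gives an exact equilibrium in polynomial time for all tables. If also $c>1/2$, the Koller–Milch decomposition of the unsimplified game needs a tree with $2^{n^{\Omega(1)}}$ leaves, so the savings are exponential in a power of $n$.

Second, no algorithm has a higher threshold, unless PPAD can be solved in randomized polynomial time. When $a>1/2$, the random graph can carry an arbitrary instance of a PPAD-complete problem. The instance can have size $n^\gamma$ for any $\gamma<\min(a,1)$, which matches the exponent of the number of surviving decisions.

Third, simplification can turn an easy problem into a hard one. Suppose that $1/2<a<1$, that $c$ is large and that the utilities are random signs. The decisions that the algorithm would discard can then be used to make every agent indifferent. This yields an exact equilibrium without reading the probability tables. Once those decisions are discarded, the problem is PPAD-hard for worst-case probability tables.

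Earlier complexity results for MAIDs concern worst-case graphs or graphs of bounded treewidth [Blum et al. 2006; Fox et al. 2023]. Jiang and Safari [2010] characterize the classes of bounded in-degree graphs on which pure equilibria of graphical games are tractable. Van Merwijk et al. [2022] prove that graphical pruning of chance observations is complete for soluble single-agent diagrams. Work on random games has studied bimatrix games [Bárány et al. 2007] and the existence of pure equilibria on random graphs [Daskalakis et al. 2011]. We know of no earlier threshold result for MAIDs. Our underlying graph is the random acyclic digraph of Barak and Erdős [1984], whose descendant sets were analyzed by Pittel and Tungol [2001].

## 2 PRELIMINARIES

A MAID is a directed acyclic graph of chance, decision and utility nodes. Each chance node has a table of probabilities given its parents, and each utility node has a table of payoffs. Here all chance and decision variables are binary, tables are rational, and payoffs lie in $[-1,1]$. Each decision $j$ belongs to a separate agent, whose only utility node is $U_j$. Her strategy gives a distribution over actions for each configuration of the parents of $j$. A profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ in expectation by changing her strategy. It is a Nash equilibrium if this holds with $\varepsilon=0$.

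**Definition 1.** *Fix $c>0$ and $0<\theta<1$, and let $p=c\ln n/n$. The* random diagram *$G$ has nodes $1,\dots,n$, each independently a decision with probability $\theta$ and a chance node otherwise, and a utility node $U_j$ for each decision $j$. Each edge $i\to v$ with $i<v$, and each edge $i\to U_j$, is present independently with probability $p$. We write $a=(1-\theta)c$.*

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $x\lesssim y$ for $x\le n^{o(1)}y$. W.h.p. all degrees are $O(\ln n)$, so the tables have polynomially many entries. Let $H$ be $G$ with all edges into decisions removed.

The algorithm of Antos and Pfeffer alternates two phases. The identification phase repeatedly replaces a decision that has no reasoning pattern by a parentless fair coin. The pruning phase deletes edges into decisions. We use only the following properties.

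- A decision $j$ has *direct effect* if $H$ contains a directed path from $j$ to $U_j$. Such a decision is never eliminated.
- Each of the other patterns (manipulation, signaling and revealing-denying) includes a directed path from $j$ to $U_j$ on which no decision has been eliminated.
- Pruning first disables all edges into decisions. It restores $x\to j$ only if, using enabled edges, $x$ is d-connected to $U_j$ given $j$ and its other parents. Edges that are never restored are deleted.

**Definition 2.** *Let $S_0$ be the set of decisions with direct effect. Define $S$ by downward induction: a decision $j$ is in $S$ if some directed path from $j$ to $U_j$ has only chance nodes and members of $S$ in its interior. Decisions outside $S$ are* idle.

By the first two properties, every member of $S_0$ survives, and every idle decision is eliminated in the first identification phase.

Our estimates rest on the standard comparison of a descendant set with a pure birth process.

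**Lemma 1.** *Let each of the nodes $1,\dots,n$ be* open *independently with probability $\pi$. Let each edge $i\to v$, $i<v$, be present independently with probability $p=O(\ln n/n)$, where $\pi pn=(b+o(1))\ln n$ for a constant $b>0$. Let $R(i)$ consist of $i$ and the nodes reachable from it by paths that enter only open nodes. Put $A(v)=\{i: v\in R(i)\}$ and $g(\ell)=n^{b\ell/n}$.*

*(a) With probability $1-O(n^{-3})$, all degrees and all directed path lengths are $O(\ln n)$, and for all $i\le v$ both $|R(i)\cap[i,v]|$ and $|A(v)\cap[i,v]|$ are $\lesssim g(v-i)$.*

*(b) Fix $\eta>0$. If $K=o(n)$ and $K\le n^{-\eta}g(v-i)$, then $|R(i)\cap[i,v]|\ge K$ with probability $1-o(1)$, uniformly in $i$ and $v$.*

*Proof.* (a) The degree bound follows from Chernoff's inequality. The expected number of paths with $\ell$ edges is at most $n(np)^\ell/\ell!$, which gives the length bound.

Reveal the nodes after $i$ in order, and let $Z$ be the current size of $R(i)$. At each step $Z$ increases by one with probability at most $\pi pZ$. The expectation of $Z(Z+1)\cdots(Z+k-1)$ is therefore multiplied by at most $1+k\pi p$. On reaching $v$ we have $\mathbf E Z^k\le k!\,e^{k\pi p(v-i)}$. Apply Markov's inequality with $k$ an arbitrarily large constant, and take a union bound over $i$ and $v$. The open members of $A(v)$ obey the same bound in reverse order. Every other member, apart from $v$, is a parent of an open one.

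(b) The waiting times between increases of $Z$ are independent and geometric. The $k$th has mean
$$\frac{1}{\pi(1-(1-p)^k)}\le\frac1\pi\Big(1+\frac1{kp}\Big).$$
The time needed to reach size $K$ thus has mean at most $K/\pi+(1+\ln K)/(\pi p)\le v-i-\eta n/b+o(n)$. Its variance is $O(K+p^{-2})=o(n^2)$. Chebyshev's inequality completes the proof. □

Unless we say otherwise, the open nodes are the chance nodes. Then $b=a$, and $R$ and $A$ are the descendant and ancestor sets in $H$. Part (a) gives
$$|A(v)|\,|R(v)|\lesssim n^{a}\quad\text{for all }v.\tag{1}$$

For hardness we use the problem PURE-CIRCUIT. An instance is a set of nodes, each the output of exactly one gate, with cycles allowed. A solution gives each node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

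**Theorem 1.** *PURE-CIRCUIT is PPAD-complete* (proven in [Deligkas et al. 2022]).

## 3 SIMPLIFYING RANDOM MAIDs

For distinct surviving decisions $i$ and $j$, write $i\Rightarrow j$ if $i$ is an ancestor of $U_j$ in $H$. When no observations remain, this is the relation of strategic relevance of Koller and Milch. Algorithm 1 simplifies the game and then tries to solve it one decision at a time.

---
**Algorithm 1** Simplify and solve

**Input:** a MAID

1. Run the simplification algorithm of Antos and Pfeffer.
2. **If** an edge into a decision remains, or $\Rightarrow$ has a cycle, **return** *fail*.
3. **For** each surviving decision $j$, in a topological order of $\Rightarrow$, compute the expected utility of both actions and fix a better one.
4. **Return** these actions, with uniform play at the eliminated decisions.

---

We first count the decisions that survive line 1. We then show that the remaining lines succeed when $a<1/2$.

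### 3.1 The surviving decisions

**Theorem 2.** *W.h.p. the following hold for the random diagram. If $a<1$, then $n^{a+o(1)}$ decisions survive, and $|S\setminus S_0|\lesssim n^{2a-1}$. If $a\ge1$, then $(1-1/a+o(1))\theta n$ decisions survive, and $|S\setminus S_0|=o(n)$.*

*Proof.* Let $a<1$ and fix a small $\eta>0$. By Lemma 1(b) and Markov's inequality, w.h.p. most decisions $j\le n/\ln n$ have $|R(j)|\ge n^{a-\eta}$. Given the graph on $1,\dots,n$, these have direct effect independently, each with probability at least $n^{a-\eta-1}$. Hence $|S_0|\ge n^{a-2\eta}$ w.h.p.

For the upper bound, let $R_S(j)$ be the set reached from $j$ through chance nodes and members of $S$. Reveal the graph on $1,\dots,n$, and then the parents of the utility nodes in decreasing order of $j$. The conditional probability that $j\in S$ is $1-(1-p)^{|R_S(j)|}$. We may realize this event as
$$\xi_j\le 1-(1-p)^{|R_S(j)|},$$
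where the $\xi_j$ are independent and uniform on $[0,1]$, and independent of the graph on $1,\dots,n$.

Put $\beta=n^{a-1+\eta}$, and let $S'$ be the set of decisions with $\xi_j\le\beta$. Define $R'$ by declaring open both the chance nodes and the members of $S'$. Since $\beta=o(1)$, Lemma 1 applies with $b=a$, and w.h.p. $p|R'(j)|\le\beta$ for all $j$. Downward induction now shows $S\subseteq S'$. Indeed, if this holds above $j$, then $R_S(j)\subseteq R'(j)$, so $j\in S$ forces $\xi_j\le\beta$. Thus $|S|\le 2n^{a+\eta}$ w.h.p.

If $S\subseteq S'$ and $j\in S\setminus S_0$, then $U_j$ has a parent in $R'(j)\setminus R(j)$. This set is determined before the parents of $U_j$ are revealed. Counting the paths from $j$ that enter $S'$, its expected size is at most
$$(1+(1-\theta+\beta)p)^n-(1+(1-\theta)p)^n\lesssim\beta n^a.$$
Multiplying by $p$ and summing over $j$ gives $n^{2a-1+\eta+o(1)}$. Markov's inequality finishes this case, since $\eta$ is arbitrary.

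Now let $a\ge1$. For the decisions with $a(n-j)\le(1-2\eta)n$, the same coupling with $\beta=n^{-\eta}$ shows that only $o(n)$ lie in $S$. If $a(n-j)\ge(1+\eta)n$, then Lemma 1(b) gives $|R(j)|\ge n/\sqrt{\ln n}$ with probability $1-o(1)$. As $pn/\sqrt{\ln n}\to\infty$, such a decision has direct effect with probability $1-o(1)$. Let $\eta$ tend to zero. □

In particular, $S=S_0$ w.h.p. when $a<1/2$.

### 3.2 Correctness and complexity below the threshold

Throughout this subsection $a<1/2$. We consider two kinds of search in $H$: backward from one utility node, and forward from two decisions. An edge between discovered nodes is *surplus* if it is not in the search forest.

**Lemma 2.** *For each fixed $k$, a given search has at least $k$ surplus edges with probability $\lesssim n^{k(2a-1)}+n^{-3}$. Hence there is a constant $k_0$ such that w.h.p. every such search has at most $k_0$ surplus edges.*

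*Proof.* Run the search by testing only the edges that would discover a new node. This determines the forest and its node set $W$. By Lemma 1(a), $|W|\lesssim n^a$ except with probability $O(n^{-3})$. Every other pair in $W$ is either known to be absent or untested. So $k$ surplus edges occur with conditional probability at most $(p|W|^2)^k$. Choose $k_0$ with $k_0(1-2a)>3$, and take a union bound over the $O(n^2)$ searches. □

**Lemma 3.** *W.h.p., for every $j\in S_0$, no node is an ancestor in $H$ of both $U_j$ and a parent of $j$ in $G$. Here a node counts as its own ancestor.*

*Proof.* For this proof, attach a random utility node $U_j$ to every node $j$, whatever its type. Suppose that the decision $j$ violates the claim through its parent $x$. Change $j$ into a chance node, which adds the edges into $j$ to $H$. There is an undirected walk from $x$ to the common ancestor, on to $U_j$ and back to $j$, and it avoids the edge $x\to j$. So $j$ now lies on an undirected cycle in the ancestral graph of $U_j$.

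Changing the type of $j$ multiplies the probability of an outcome by $(1-\theta)/\theta$. All the $U_j$ have the same distribution given the rest of the graph. The expected number of violations is therefore at most $\theta/(1-\theta)$ times the expected number of nodes on cycles in the ancestral graph of one utility node.

Each such node lies on a cycle formed by one surplus edge and the search tree. By Lemma 1(a) these cycles have length $O(\ln n)$. By Lemma 2 the expectation is $\lesssim n^{2a-1}$, which tends to zero. □

**Lemma 4.** *W.h.p. the relation $\Rightarrow$ has no cycle in $S_0$.*

*Proof.* Condition on the graph on $1,\dots,n$. For distinct decisions $i$ and $j$, the probability that $U_j$ has a parent in $R(i)$ and a parent in $R(j)$ is at most
$$M_{ij}=p^2|R(i)||R(j)|+p\,|R(i)\cap R(j)|.$$
Set $M_{jj}=0$. Different utility nodes have independent parents, so the expected number of cycles is at most
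$$\sum_{\ell\ge2}\operatorname{tr}M^\ell\le\sum_{\ell\ge2}\|M\|_F^\ell,$$
where $\|M\|_F$ is the Frobenius norm. It suffices to show that $\|M\|_F\to0$.

The squares of the first terms sum to $\lesssim n^{4a-2}$. For the second terms, note that $R(i)\cap R(j)$ is the union of the sets $R(v)$ over those of its members $v$ that have no parent in it. Each such $v$ has two distinct parents in $R(i)\cup R(j)$, and so has an incoming surplus edge. There are at most $k_0$ of them. By Cauchy–Schwarz and (1),
$$p^2\sum_{i\ne j}|R(i)\cap R(j)|^2\le k_0\,p^2\sum_v|A(v)|^2|R(v)|^2\lesssim n^{2a-1}.$$
Both bounds tend to zero. □

**Theorem 3.** *If $a<1/2$, then w.h.p. the random diagram is such that, for every choice of tables, Algorithm 1 returns an exact Nash equilibrium in polynomial time.*

*Proof.* By Theorem 2, the first identification phase leaves exactly $S_0$. Pruning starts from $H$. Suppose that it restores a first edge $x\to j$. Then $H$ has an active path from $x$ to $U_j$. Let $y$ be the last collider on that path, or $x$ if there is none. Since $j$ has no parents in $H$, the node $y$ is an ancestor in $H$ of an observation of $j$. The rest of the path has no colliders, so $y$ and $U_j$ have a common ancestor. This contradicts Lemma 3. Hence all observations are pruned, and by Lemma 4 the algorithm passes line 2.

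In the returned profile every agent ignores her observations. An agent outside $S_0$ cannot then affect her own utility. For $j\in S_0$, Lemma 3 shows that her observations are independent of the ancestors of $U_j$ in $H$ under either action. So some constant action is a best response. Line 3 finds one, because all decisions $i\Rightarrow j$ have already been fixed.

It remains to compute the expected utilities. By Lemma 2, at most $k_0$ nodes of the ancestral graph of $U_j$ have more than one child in that graph. For each of the at most $2^{k_0}$ assignments to these nodes, the other variables form a forest and can be summed out from the leaves. This is cutset conditioning [Pearl 1988], and it takes polynomial time in exact rational arithmetic. □

## 4 HARDNESS ABOVE THE THRESHOLD

When $a>1/2$, a surviving agent depends on many other survivors, but the paths that carry these dependencies overlap. A binary node can carry only one signal. We first extract disjoint channels from the diagram, and then route a circuit through them.

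**Lemma 5.** *Let $1/2<a<1$. There are $\delta>0$ and a randomized polynomial-time procedure that w.h.p. finds a set $P$ of $n^{a+o(1)}$ parentless decisions, and sets of chance nodes $\mathrm{Path}_j$, $\mathrm{Out}_j$, $\mathrm{In}_j$ for $j\in P$. All $3|P|$ sets are disjoint, and:*

1. *$\mathrm{Path}_j$ is a directed path from a child of $j$ to a parent $u_j$ of $U_j$.*
2. *$\mathrm{Out}_j$ is spanned by a tree directed away from a child of $j$, and $\mathrm{In}_j$ by a tree directed toward a parent $u'_j$ of $U_j$.*
3. *No other parent of $U_j$ lies in any of the $3|P|$ sets.*
4. *For any disjoint $X,Y\subseteq P$ of size at least $n^{a-\delta}$, there is an edge from $\mathrm{Out}_i$ to $\mathrm{In}_j$ for some $i\in X$ and $j\in Y$.*

*Proof.* Choose $\tau$ with $(1-a)/2<\tau<\min(a/2,\,1-a)$. This is possible because $1/2<a<1$. Choose $\delta>0$ with $a+\tau+\delta<1$ and $a+2\tau-3\delta>1$.

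Call the nodes above $n/\ln^2n$ the *core*. The *candidates* are the parentless decisions outside the core. W.h.p. there are $n^{1-o(1)}$ of them, since a node outside the core has a parent with probability $o(1)$.

We generate the edges as follows. The edges inside the core are the union of two independent rounds. The second has probability $p/\ln n$, so the first has probability $(1-o(1))p$. The children of a candidate $j$ in the core are the values in a list of Poisson many independent uniform core nodes, and so are the parents of $U_j$ in the core. With the Poisson mean set to $-\ln(1-p)$ times the size of the core, this gives the correct distribution. The procedure samples the rounds and lists conditionally on $G$.

Drop the $o(1)$ fraction of candidates that have a list shorter than two. Let $v_j,v'_j$ be the first two children in the list of $j$, and $u_j,u'_j$ the first two parents in the list of $U_j$. In this proof $R$ and $A$ refer to the first-round graph on the chance nodes of the core, and are empty for other nodes. We condition on that graph.

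*The paths.* Keep $j$ if $u_j\in R(v_j)$, and let $\mathrm{Path}_j$ be a path from $v_j$ to $u_j$. By Lemma 1, all sets $R(v)$ have size $\lesssim n^a$, and most chance nodes among the first $n/\ln n$ core nodes have $|R(v)|\ge n^{a-o(1)}$. So candidates are kept independently with probability $n^{a-1+o(1)}$, and $n^{a+o(1)}$ are kept. By (1), a given node lies on the path of a given candidate with probability $\lesssim n^{a-2}$. The expected number of intersecting pairs of paths is thus $\lesssim n^3n^{2a-4}=n^{2a-1}$. Drop the members of these pairs.

*The trees.* Let $W_1$ and $W_2$ be the first and the last $\lfloor\tau n/a\rfloor$ nodes of the core. They are disjoint because $\tau<a/2$. For each kept $j$, let $B_j$ be the union of the sets $R(w)\cap W_1$, where $w$ ranges over the nodes of all kept paths and over the $v'_i$ of all kept $i\ne j$. Define
$$\mathrm{Out}_j=(R(v'_j)\cap W_1)\setminus B_j.$$
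These sets are disjoint from each other and from the paths. Since $B_j$ is closed under taking descendants in $W_1$, every node of $\mathrm{Out}_j$ can be reached from $v'_j$ within $\mathrm{Out}_j$. Define $\mathrm{In}_j$ symmetrically from $u'_j$, using ancestors in $W_2$.

By Lemma 1(b) and its mirror image, with probability $n^{-o(1)}$ both $R(v'_j)\cap W_1$ and $A(u'_j)\cap W_2$ have at least $2n^{\tau-\delta}$ nodes. These events are independent across $j$, so they hold for $n^{a+o(1)}$ candidates.

The set $B_j$ has size $\lesssim n^{a+\tau}$ and is independent of $v'_j$. Each of its nodes has $\lesssim n^\tau$ ancestors. Therefore
$$\mathbf E\,|R(v'_j)\cap B_j|\lesssim n^{a+2\tau-1}.$$
The probability that more than $n^{\tau-\delta}$ nodes are deleted is $\lesssim n^{a+\tau+\delta-1}$, which is polynomially small. The same holds for $\mathrm{In}_j$. By Markov's inequality, w.h.p. $n^{a+o(1)}$ candidates have both sets of size at least $n^{\tau-\delta}$. Keep these.

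*The other parents.* All the sets together contain $\lesssim n^{a+\tau}$ nodes. The remaining $O(\ln n)$ entries in the list of $U_j$ have not been examined, and they miss these nodes with probability $1-o(1)$. Let $P$ consist of the kept candidates for which they do.

*The links.* So far we have not used the second round. It joins $\mathrm{Out}_i$ to $\mathrm{In}_j$ with probability at least $n^{2\tau-2\delta-1-o(1)}$, independently for different pairs $(i,j)$. With $s=\lceil n^{a-\delta}\rceil$, property 4 fails with probability at most
$$n^{2s}\exp\big(-s^2n^{2\tau-2\delta-1-o(1)}\big).$$
This tends to zero because $a+2\tau-3\delta>1$. □

Let $Q$ be the digraph on $P$ with an arc $i\to j$ whenever $i\neq j$ and an edge joins $\mathrm{Out}_i$ to $\mathrm{In}_j$. The next lemma is a directed version of a known method for finding minors in expanders; see [Krivelevich 2019].

**Lemma 6.** *Let $Q$ be a digraph on $N$ vertices, with $N$ large, that has an arc from $X$ to $Y$ for any disjoint sets $X,Y$ of size $s\le N/\ln^2N$. Let $C$ be a loopless digraph with at most $N/\ln^2N$ vertices and all in- and out-degrees at most two. Then a subdivision of $C$ can be found in $Q$ in polynomial time.*

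*Proof.* We maintain a set $F$ of free vertices, which only shrinks, and two initially empty sets $X$ and $Y$ outside $F$. At all times, $X$ has at most $|X|$ out-neighbors in $F$, and $Y$ has at most $|Y|$ in-neighbors in $F$. Begin by removing from $F$ an image for each vertex of $C$.

To route an arc whose ends have images $x$ and $y$, grow a ball from $x$ along arcs into $F$, one layer at a time, until it has at least $s$ vertices. Suppose that before then some layer would fail to double the ball. In that case move the ball, without this layer, into $X$. Abandon $x$ and the at most four routes at $x$, and take a new image from $F$. This preserves the invariant. Treat the ball grown backward from $y$ in the same way, using $Y$.

If both balls reach size $s$, they meet or are joined by an arc. We obtain a path from $x$ to $y$ of length $O(\ln N)$ with interior in $F$, and we remove its interior from $F$.

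Each failure adds at least one and fewer than $s$ vertices to $X$ or $Y$. Suppose that one of these sets, say $X$, is the first to reach size $s$. Then $|X|<2s$, and there have been at most $2s$ failures. So at most $2|C|+8s$ routes have been built, and $|F|=(1-o(1))N$. Hence at least $s$ vertices of $F$ receive no arc from $X$, a contradiction. There are therefore fewer than $2s$ failures, and the procedure finishes. □

**Theorem 4.** *Let $a>1/2$ and $\gamma<\min(a,1)$. There is a randomized polynomial-time procedure that takes the random diagram and any PURE-CIRCUIT instance with at most $n^\gamma$ nodes, and w.h.p. produces tables for which every $1/36$-equilibrium yields a solution of the instance.*

*Consequently, unless PPAD has randomized polynomial-time algorithms, no polynomial-time algorithm finds a $1/36$-equilibrium for all tables on a set of diagrams whose probability is bounded away from zero.*

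*Proof.* If $a\ge1$, ignore each edge into the core or into a utility node independently, so that $a$ is lowered to a value between $\max(\gamma,1/2)$ and $1$. The proof of Lemma 5 still gives parentless decisions with properties 1, 2 and 4, which are all we need here.

We use the usual threshold implementation of the gates. Give each node of the circuit a sign and a threshold $t$:

- The output of a NOR gate has sign $-$ and $t=1/2$.
- The two outputs of a PURIFY gate have sign $+$, with $t=1/3$ and $t=2/3$.
- A *copy* node has one input, sign $+$ and $t=1/2$.

Add linearly many copy nodes so that all out-degrees are at most two. Embed the result in $Q$ by Lemma 6, and make the subdivision vertices copy nodes. For each arc $i\to j$ that is used, select one edge from $\mathrm{Out}_i$ to $\mathrm{In}_j$.

For each decision $j$ that is used, let $\mathrm{Path}_j$ and $\mathrm{Out}_j$ copy the action of $j$. Let each node of $\mathrm{In}_j$ compute the OR of its predecessors in the tree and of its selected incoming edges. Then $u_j$ is the action of $j$, and $u'_j$ is the OR of the actions of its inputs. Set
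$$U_j=\pm u_j(u'_j-t),$$
with the sign and threshold of $j$. All other chance nodes and utilities are constantly $0$.

The decisions in $P$ have no parents, so they act independently. Let $x_j$ be the probability that $j$ plays $1$, and $y_j$ the probability that $u'_j=1$. The advantage of action $1$ is $\pm(y_j-t)$. In a $1/36$-equilibrium, an advantage of at least $1/6$ forces $x_j\ge5/6$, and an advantage of at most $-1/6$ forces $x_j\le1/6$. Read these two cases as the values $1$ and $0$, and any other $x_j$ as $\bot$.

Copy nodes and both PURIFY outputs preserve the values $0$ and $1$. For any input to PURIFY, the first output is $1$ if $y\ge1/2$, and the second is $0$ if $y\le1/2$. At a NOR gate, two inputs of value $0$ give $y\le1/3$ and output $1$. An input of value $1$ gives $y\ge5/6$ and output $0$. So the values solve the instance.

For the last claim, given an instance with $N$ nodes, sample a diagram with $n=N^2$. Run the procedure and the supposed algorithm, check the answer, and repeat if necessary. □

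## 5 AN EXAMPLE

The method of Koller and Milch converts each strongly connected component of the relevance graph into a game tree, which branches at every decision of the component. Our construction also shows what this costs without simplification.

**Corollary 1.** *If $c>1/2$ and $\gamma<\min(c,1)$, then w.h.p. the relevance graph of the unsimplified random diagram has a strongly connected component with at least $n^\gamma$ decisions.*

*Proof.* Run the proof of Lemma 5 with every core node treated as a chance node. This replaces $a$ by $c$; if $c\ge1$, thin the edges as in Theorem 4. For an arc $i\to j$ of $Q$, the utility $U_j$ is a descendant of $j$. There is also a directed path from $i$ to $U_j$ that avoids the parentless decision $j$. So $i$ is strategically relevant to $j$ under the graphical criterion of Koller and Milch. By Lemma 6, $Q$ contains a directed cycle of length at least $n^\gamma$. □

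Suppose that four variables in five are decisions, so $\theta=4/5$. At $c=2$, the unsimplified game leads to a tree with $2^{n^{1-o(1)}}$ leaves. Here $a=0.4$, so simplification leaves $n^{0.4+o(1)}$ decisions and Algorithm 1 solves the game in polynomial time.

At $c=3$, simplification still removes almost every decision, leaving $n^{0.6+o(1)}$. The survivors, however, can now encode any PURE-CIRCUIT instance with $n^{0.59}$ nodes. Decomposition alone already fails for $c>1/2$. Simplification succeeds for all $c<5/2$, and for $c>5/2$ the problem is PPAD-hard.

## 6 USING THE IDLE DECISIONS

Simplification replaces each idle decision by a fair coin. An indifferent agent would be just as willing to do something more useful. We now show that giving up this freedom can change the complexity of the problem.

**Theorem 5.** *Let $1/2<a<1$, let $c$ be sufficiently large in terms of $a$, and let $\theta=1-a/c$. Draw the random diagram, and draw all entries of the utility tables independently and uniformly from $\{-1,1\}$. Then w.h.p.:*

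*(i) A randomized polynomial-time algorithm finds a profile that is an exact Nash equilibrium of the original game for every choice of probability tables.*

*(ii) For any fixed $\gamma<a$, the reduction of Theorem 4 can be carried out in the simplified game by choosing only the probability tables, with $1/36$ replaced by $n^{-O(1)}$.*

*Proof of (i).* For each $j\in S$ we assemble a *team* of idle decisions that makes the expected value of $U_j$ zero, whatever $j$ does.

Condition on the node types and on $S$. Condition also on every edge among $1,\dots,n$ with an endpoint that is not idle, and on every edge from a non-idle node to a utility $U_j$ with $j\in S$. The only further information in $S$ is that, for idle $i$, the node $U_i$ has no parent in $R_S(i)$. All other edges remain independent with probability $p$. By Theorem 2 we may assume $|S|\lesssim n^a$.

*Routes.* Put $\sigma=(1-a)/2$ and $m=\lceil18\ln n\rceil$. Divide the last $\sigma n$ nodes into four equal consecutive blocks, and let $I_1,\dots,I_4$ be their idle decisions. Take $c$ so large that $p|I_k|\ge100\ln n$ for each $k$. Then shrink $I_2$ to $\lceil(1+\sigma)n/c\rceil$ nodes.

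For each pair $(v,w)\in I_1\times I_3$, fix a directed path from $v$ to $w$ with nonempty interior in $I_2$, if one exists. Call it the *route* of the pair. By Lemma 1(b), with probability $1-o(1)$ the node $v$ reaches $n/\sqrt{\ln n}$ nodes of $I_2$, and $w$ has a parent among them. So w.h.p. a $1-o(1)$ fraction of the pairs have routes.

By Lemma 1(a), the product of the numbers of ancestors and descendants of a node within $I_2$ is $\lesssim n^{1+\sigma}$. Together with the degree bound, this shows that every node lies on $\lesssim n^{1+\sigma}$ routes. Since $a+\sigma<1$, we obtain:

(∗) For any set of $\lesssim n^a$ nodes, a $1-o(1)$ fraction of the pairs have a route that avoids it.

*Teams.* Call a node of $I_1\cup I_4$ *private* to $j\in S$ if it is a parent of $U_j$ and of no other $U_i$ with $i\in S$. Each node is private to $j$ with probability $(1-o(1))p$. By Chernoff's inequality, w.h.p. every $j\in S$ has at least $2m$ private nodes in $I_1$.

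Process the members of $S$ in turn. When processing $j$, *forbid* the following nodes, of which there are $\lesssim n^a$:

- the parents of $j$, the chance parents of $U_j$, and all their ancestors in $H$;
- the parents in $I_2\cup I_3$ of all $U_i$ with $i\in S$;
- the nodes already placed in teams.

Choose a *controller* in $I_4$ that is private to $j$ and not forbidden. With probability $1-o(1/n)$ one exists and has at least $2m$ parents in $I_3$.

Now draw $2m$ pairs $(v,w)$ at random without replacement, taking $v$ from the private nodes of $j$ in $I_1$ and $w$ from the controller's parents in $I_3$. Accept a pair if it has a route that avoids the forbidden nodes and the routes already accepted. If we reveal only the sizes of these pools and the earlier draws, each new pair is uniform on a $1-o(1)$ fraction of $I_1\times I_3$. By (∗) it is rejected with probability $o(1)$. So fewer than $m$ pairs are accepted with probability at most $4^m\,o(1)^m=o(1/n)$. The team of $j$ consists of its controller and $m$ accepted routes.

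*Strategies.* Every decision outside the teams plays $0$. The first node of each route tosses a fair coin, and the other nodes of the route copy it. The controller thus learns the vector $z\in\{0,1\}^m$ of its team's coins. It plays $1$ with probability $(1+y_z)/2$, where $y$ is still to be chosen.

The parents of $U_j$ that belong to teams are exactly its own $m$ coins and its own controller. Its other decision parents play $0$, apart from $j$ itself, which may deviate. Let $x$ list the values of its chance parents, together with $j$ if $j$ is a parent. Since $a<1$, w.h.p. every utility node has at most $4\ln n$ chance parents. So $x$ has $r\le n^3$ possible values, whereas $z$ has $L=2^m\ge n^{12}$. Define
$$B_{xz}=\frac{U_j(x,z,1)-U_j(x,z,0)}2,\qquad h_x=\sum_z\frac{U_j(x,z,1)+U_j(x,z,0)}2,$$
where the last argument is the controller's action. For fixed $x$, the average of $U_j$ over the team's randomness is $(h+By)_x/L$. We set
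$$y=-B^{\mathsf T}(BB^{\mathsf T})^{-1}h,$$
which makes all these averages zero.

We must check that $y$ is well defined and lies in $[-1,1]^L$. By Hoeffding's inequality, w.h.p. for all $j$, every entry of $h$ and of $BB^{\mathsf T}-(L/2)I$ has absolute value at most $L^{2/3}$. Since $rL^{2/3}\le L/4$, the matrix $BB^{\mathsf T}$ is diagonally dominant, and $\|(BB^{\mathsf T})^{-1}h\|_\infty\le4L^{-1/3}$. Hence $\|y\|_\infty\le4rL^{-1/3}\le1$. The construction takes polynomial time and never reads a probability table.

*Equilibrium.* Let $j\in S$ deviate arbitrarily. Because of the first group of forbidden nodes, $x$ remains independent of her team. Her expected utility is therefore still zero.

An idle agent $i$ outside the teams influences only $R(i)$, which contains no parent of $U_i$.

An idle agent $i$ in a team influences only the sets $R(i')$ for $i'$ in the same team. These nodes $i'$ lie among the last $\sigma n$, so their descendants number $\lesssim n^{a\sigma}$ in all. There are $\lesssim n^a$ such agents, and given $S$ the construction did not examine the parents of their utilities. The probability that any of them can influence her own utility is $\lesssim n^{a+a\sigma-1}$, which tends to zero. So w.h.p. no agent can gain by deviating. □

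*Proof of (ii).* Start from the set $P$ of Lemma 5. We first remove each $j$ for which $U_j$ has a parent in $S$. To bound their number, let $S_1\supseteq P$ be the set of decisions $j$ for which $U_j$ has a chance parent in $R(j)$. Both $S_1$ and $S$ are determined without examining the edges from decisions to the nodes $U_j$ with $j\in S_1$. So the conditional expectation of the number removed is at most $p|S||S_1|\lesssim n^{2a-1}=o(|P|)$.

For each remaining $j$, every decision parent of $U_j$ becomes an independent fair coin in the simplified game. By property 3, the tables of Theorem 4 hold its chance parents at $0$, except for $u_j$ and $u'_j$. Let $\Delta_j(e)$ be the expected advantage of $u_j=1$ over $u_j=0$ when $u'_j=e$.

Over the random utilities, $\Delta_j(0)$ and $\Delta_j(1)$ are independent and symmetric, and each is nonzero with probability at least $1/2$. So $\Delta_j(0)<0<\Delta_j(1)$ with probability at least $1/16$, independently for different $j$. Keep only these $j$. W.h.p. $n^{a+o(1)}$ decisions remain. Property 4 passes to subsets, so Lemma 6 still applies.

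Let $k=O(\ln n)$ be the largest in-degree, and put $\mu=2^{-k}$. Each $\Delta_j(e)$ is an integer multiple of $\mu$, so $[\Delta_j(0),\Delta_j(1)]\supseteq[-\mu,\mu]$.

Use the probability tables of Theorem 4 with one change. Where $u'_j$ would have taken the value $e$, let it be $1$ with the probability that makes the expectation of $\Delta_j(u'_j)$ equal to $\pm\mu(e-t)$. The advantage of action $1$ is now $\pm\mu(y_j-t)$. Every $\mu/36$-equilibrium of the simplified game therefore solves the circuit, exactly as before. □

## 7 DISCUSSION

The algorithm of Antos and Pfeffer reads only the graph. We have accordingly drawn the graph at random and allowed the tables to be arbitrary, except for the utilities in Theorem 5. Our hardness results choose the probability tables after the diagram is drawn. They do not show hardness when all tables are random. Indeed, in the range covered by Theorem 5(i), the original game with random-sign utilities is easy for random probability tables too.

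In this model an agent is not guaranteed any influence over her own payoff, and that is why so many decisions are eliminated. If every decision were a parent of its own utility node, the identification phase would remove nothing, and the value $1/2$ should not be expected to carry over. We have also assumed one decision per agent, and we have not treated the critical case $a=1/2$.

Antos and Pfeffer expected signaling and revealing-denying to be uncommon. Theorem 2 supports this for random diagrams. When $a\ne1$, the three indirect patterns together are needed for only a vanishing fraction of the surviving decisions.

Finally, the equilibria of Theorem 5(i) are poor predictions of behavior, since indifferent agents relay signals that mean nothing to them. There are good reasons to exclude such play. The theorem shows that excluding it by simplification can have a computational price, so a solver that needs only some Nash equilibrium should keep the original diagram.

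## 8 CONCLUSION & FUTURE WORK

For Erdős–Rényi MAIDs with binary variables and one decision and one utility node per agent, we have located the boundary between easy and hard equilibrium computation at $(1-\theta)c=1/2$. Below it, simplification w.h.p. solves every game on the diagram in polynomial time. Above it, approximate equilibrium is PPAD-hard for worst-case tables. With random-sign utilities, there is a range in which simplification itself creates the hardness.

Two questions seem most worth pursuing. The first is whether the simplified game remains hard when its probability tables are also random. The second concerns diagrams with a few agents who each make many decisions with perfect recall. There we expect pruning and the indirect patterns to matter far more, and we do not know whether the threshold for simplification still coincides with the threshold for tractability.
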